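# SIGN CONSISTENCY OF THE DANTZIG SELECTOR WITHOUT IRREPRESENTABLE CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The Lasso cannot be sign consistent when its Irrepresentable Condition is violated, whatever the number $p$ of predictors. Gai, Zhu, and Lin (2013) gave Irrepresentable Conditions for the Dantzig selector and treated their necessity for fixed $p$. We show that they are not necessary when $p$ diverges. The Dantzig selector can select the true model from noisy data with probability tending to one although, from noiseless data, it misses that model at every positive value of the tuning parameter. For block-correlated designs we find adjusted conditions that are sufficient and, apart from boundary cases, necessary. They show that weak and strong sign consistency are different properties. We also prove that, for a large enough sample, any design with a robust null space property can be enlarged by irrelevant predictors so that the ordinary Dantzig selector recovers every sparse sign pattern. This covers $p>n$ and growing sparsity.

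*Key words and phrases:* Dantzig selector, Irrepresentable Conditions, null space property, sign consistency.

## 1. Introduction

A basic question about a variable selection method is which correlations among the predictors it can tolerate. For the Lasso (Tibshirani (1996)) the answer is the Irrepresentable Condition of Zhao and Yu (2006) and Zou (2006). Its necessity does not depend on the dimension: if it is violated and the errors are symmetric, the true signs are recovered with probability at most $1/2$ (Wainwright (2009)). Graczyk et al. (2023) extended this bound to the whole solution path, and to least squares with any polyhedral gauge penalty. For all these estimators, a pattern that is missed without noise is missed at least half of the time with noise.

The Dantzig selector (Candès and Tao (2007)) behaves like the Lasso in many respects (Meinshausen, Rocha, and Yu (2007); Bickel, Ritov, and Tsybakov (2009)). Gai, Zhu, and Lin (2013) formulated Irrepresentable Conditions for it. These involve a set $E$ of active constraints that may differ from the true model, an object with no counterpart for the Lasso. Their sufficiency theorems allow $p$ to grow exponentially, but their necessity theorem is for fixed $p$, as is the limit theory of Dicker and Lin (2013). Degraux et al. (2016) characterized support stability under a sup-norm constraint through a dual certificate of minimal $\ell_1$ norm, for noise that is small relative to the tuning parameter. Known ways around irrepresentability alter the procedure, by reweighting (Zou (2006)), thresholding (Lounici (2008); Tardivel and Bogdan (2022)), preconditioning (Jia and Rohe (2015)), or resampling a jittered design (Nouraie, Zhu, and Muller (2026)).

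We ask whether the Irrepresentable Conditions are necessary for the unaltered Dantzig selector when $p\to\infty$. They are not, because the noise can choose $E$. In a large group of correlated predictors, some member has an extreme inner product with the errors. Its constraint is then nearly active, whichever sign is needed, and the size of this effect is asymptotically deterministic. The noise can thus reliably replace a bad set $E$ by a good one. This happens even at the tuning parameter of Candès and Tao, with the smallest eigenvalue of the Gram matrix bounded away from zero, and with $p$ growing arbitrarily slowly.

Section 2 states the results: a lower bound on the error probability for arbitrary designs, adjusted conditions for block-correlated designs, and a theorem showing that irrelevant predictors can repair any design with a robust null space property. Section 3 works out two examples, and Section 4 has some closing remarks. All proofs are in the Appendix.

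## 2. Adjusted Irrepresentable Conditions and Sign Consistencies

We work with the model
$$y=\mathbf X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\quad\sigma>0,\tag{2.1}$$
where $\mathbf X$ is a fixed $n\times p$ matrix. Its columns $X^j$ are standardized: they are centered and have squared norm $n$. Write $\tau$ for transposition and put $C=\mathbf X^\tau\mathbf X/n$. Let $T=\{j:\beta_j\ne0\}$, $q=|T|\ge1$ and $s=\operatorname{sign}(\beta_T)$. Subscripts select rows and columns, a dot selects all of them, and $\bar T$ is the complement of $T$. We assume that $C_{T,T}$ is invertible. The Dantzig selector $\hat\beta^D(\lambda)$ solves
$$\min_b\|b\|_1\quad\text{subject to}\quad\|\mathbf X^\tau(y-\mathbf Xb)\|_\infty\le\lambda.\tag{2.2}$$
We write $b=_s\beta$ when $\operatorname{sign}(b)=\operatorname{sign}(\beta)$. If (2.2) has several solutions, our positive results hold for all of them, and our negative results exclude all of them. The following notions are those of Gai, Zhu, and Lin (2013).

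**Definition 1.** The Dantzig selector is *strongly sign consistent* if $P(\hat\beta^D(\lambda)=_s\beta)\to1$ for some nonrandom sequence $\lambda=\lambda(n)$.

**Definition 2.** It is *weakly sign consistent* if $P(\hat\beta^D(\lambda)=_s\beta\text{ for some }\lambda\ge0)\to1$.

Their Weak Irrepresentable Conditions ask for a set $E$ of size $q$, with $C_{T,E}$ invertible, such that element-wise
$$|C_{\bar T,E}C_{T,E}^{-1}s|<\mathbf 1,\qquad \big|C_{\bar E,T}C_{E,T}^{-1}\operatorname{sign}(C_{T,E}^{-1}s)\big|<\mathbf 1.\tag{2.3}$$
Their Irrepresentable Conditions require in addition a fixed margin in the second inequality.

For $\lambda>0$ let $z=\mathbf X^\tau\varepsilon/\lambda$, and define
$$\mathcal A=\{\mu\in\mathbb R^p:C_{T,\cdot}\mu=s\},\qquad \Phi(\mu)=\|\mu\|_1-z^\tau\mu,$$
$$\mathcal H=\{h\in\mathbb R^q:\|z+C_{\cdot,T}h\|_\infty\le1\}.$$
Let $M_n(\lambda)$ be the set of minimizers of $\Phi$ on $\mathcal A$. We measure the failure of (2.3) by
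$$\kappa=\frac{\min\{\|\mu\|_1:\mu\in\mathcal A,\ \|C\mu\|_\infty\le1\}}{\min\{\|\mu\|_1:\mu\in\mathcal A\}}\in[1,\infty].$$
Our starting point rearranges the known optimality conditions for (2.2) (Asif and Romberg (2010); Dicker and Lin (2013)).

**Proposition 1.** *Let $\lambda>0$.*

(a) *If a solution of (2.2) has the signs of $\beta$, then $\|C\mu\|_\infty\le1$ for some $\mu\in M_n(\lambda)$.*

(b) *Suppose that $\|C_{\bar T,\cdot}\mu\|_\infty<1$ for some $\mu\in M_n(\lambda)$, and that $\lambda\|h\|_\infty<n\min_{j\in T}|\beta_j|$ for all $h\in\mathcal H$. Then $\hat\beta^D(\lambda)=_s\beta$.*

(c) *If $\kappa>1$, then (2.3) fails for every $E$, and for $\varepsilon=0$ no solution of (2.2) has the signs of $\beta$.*

The support of the minimizer plays the role of $E$. Using column $j$ with the sign of $z_j$ costs only $1-|z_j|$ per unit, so the noise can change this support.

### 2.1. What remains of necessity for arbitrary designs

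Put
$$\omega=\max_{j\notin T}\frac{(1-C_{j,T}C_{T,T}^{-1}C_{T,j})^{1/2}}{1+\|C_{T,T}^{-1}C_{T,j}\|_1}.$$
This is positive unless every column lies in the span of $\mathbf X_T$. If $\kappa=\infty$, sign recovery is impossible by Proposition 1(a).

**Theorem 1.** *Suppose $1<\kappa<\infty$ and $\omega>0$, and let $N$ be standard normal. For every $\lambda\ge0$,*
$$P(\hat\beta^D(\lambda)\ne_s\beta)\ge P\Big(|N|>\frac{\kappa+1}{(\kappa-1)\omega}\sqrt{2\log(4p)}\Big).$$

When $\kappa-1$ and $\omega$ are bounded away from zero, the error probability is therefore at least $p^{-c}$ for a constant $c$. Strong sign consistency then requires $p\to\infty$. We see below that a polynomial rate in $p$ is attained.

### 2.2. Sign consistency for block-correlated designs when $p\to\infty$

In this subsection $T=\{1,\dots,q\}$ and $s$ are fixed, and we assume the following.

(C1) The predictors are partitioned into a fixed number of groups $G_1,\dots,G_K$, with $G_g=\{g\}$ for $g\in T$. Each group is either a singleton or *large*, meaning that $|G_g|\to\infty$. At least one group is large, and $\log|G_g|/\log p\to\alpha_g$ for each $g$.

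(C2) There is a fixed symmetric $K\times K$ matrix $\Gamma$ such that
$$\delta_n:=\max_{j\ne k}|C_{jk}-\Gamma_{g(j)g(k)}|=o(1/\log p),$$
where $g(j)$ is the group of $j$. Further, $\Gamma_{T,T}$ is positive definite, $\Gamma_{gg}=1$ for singletons, and $\Gamma_{gg}<1$ for large groups.

For a standardized Gaussian sample with such a block correlation matrix, $\delta_n=O_P(\sqrt{\log p/n})$. Thus (C2) allows $\log p=o(n^{1/3})$. The sufficiency statements below use only $\delta_n\to0$, which allows $\log p=o(n)$.

Let $\lambda_0=\sigma\sqrt{2n\log p}$ be the choice of Candès and Tao (2007). We use $\theta$ for the limit of $\lambda_0/\lambda$. Set
$$d_g=\sqrt{1-\Gamma_{gg}},\qquad \rho_g=d_g\sqrt{\alpha_g},\qquad w_g=1-\theta\rho_g,\qquad\theta^*=1/\max_g\rho_g.$$
Some $\alpha_g$ equals one, so $\theta^*<\infty$. For $0\le\theta\le\theta^*$, let $M(\theta)$ be the solution set of the linear program
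$$\min_{\mu\in\mathbb R^K}\sum_gw_g|\mu_g|\quad\text{subject to}\quad\Gamma_{T,\cdot}\mu=s.\tag{2.4}$$

**Adjusted Irrepresentable Conditions at $\theta$.** We have $\theta<\theta^*$, and every $\mu\in M(\theta)$ satisfies
$$|\Gamma_{g,\cdot}\mu|<1\quad\text{for all }g\notin T,\tag{2.5}$$
$$|\Gamma_{g,\cdot}\mu+d_g^2\mu_g|<1\quad\text{for all }g\notin T.\tag{2.6}$$

**Weak Adjusted Irrepresentable Conditions at $\theta$.** We have $\theta\le\theta^*$, and some $\mu\in M(\theta)$ satisfies the non-strict form of (2.5) and, if $\theta>0$, the non-strict form of (2.6).

Inequality (2.6) concerns the member of $G_g$ singled out by the noise, and (2.5) concerns the other members. To compare with (2.3), take a set $E$ of $q$ groups for which $\mu_E=\Gamma_{T,E}^{-1}s$ has no zero entry, and put $\mu_{\bar E}=0$. By complementary slackness, $M(\theta)=\{\mu\}$ if
$$\big|\Gamma_{\bar E,T}\Gamma_{E,T}^{-1}\operatorname{diag}(w_E)\operatorname{sign}(\Gamma_{T,E}^{-1}s)\big|<w_{\bar E}.\tag{2.7}$$
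At $\theta=0$, (2.5) and (2.7) have the form (2.3). For $\theta>0$ they can select a different $E$.

**Theorem 2.** *Assume* (C1) *and* (C2)*, and let $\lambda$ be nonrandom with $\lambda_0/\lambda\to\theta\in[0,\infty]$.*

(a) *If the Adjusted Irrepresentable Conditions hold at $\theta$ and $\lambda=o(n\min_{j\in T}|\beta_j|)$, then for some $c>0$,*
$$P(\hat\beta^D(\lambda)=_s\beta)\ge1-O(p^{-c}).$$

(b) *Unless the Weak Adjusted Irrepresentable Conditions hold at $\theta$ with a vector $\mu$ that has at most $q$ nonzero entries,*
$$P(\hat\beta^D(\lambda)=_s\beta)\to0.$$

As $\theta$ increases, $M(\theta)$ typically rests at one vertex and then crosses an edge to the next. Theorem 2 concerns the vertices. Weak sign consistency depends on the edges as well.

**Theorem 3.** *Assume* (C1) *and* (C2).

(a) *Let $0<\theta_1<\theta_0<\theta_2<\theta^*$. Suppose that $M(\theta_1)=\{\mu^1\}$, $M(\theta_2)=\{\mu^2\}$, and $M(\theta_0)$ is the segment $[\mu^1,\mu^2]$. If some point of this segment satisfies (2.5) and (2.6), and $\lambda_0=o(n\min_{j\in T}|\beta_j|)$, then the Dantzig selector is weakly sign consistent.*

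(b) *If the Weak Adjusted Irrepresentable Conditions hold at no $\theta$, then*
$$P(\hat\beta^D(\lambda)=_s\beta\text{ for some }\lambda\ge0)\to0.$$

### 2.3. Sign consistency for enlarged designs, with $p>n$ and $q\to\infty$ allowed

We now drop (C1) and (C2), and ask which designs can be repaired by adding irrelevant predictors. One requirement cannot be avoided. Suppose $\mathbf Xu=0$ for some $u\ne0$ with $\|u_S\|_1\ge\|u_{\bar S}\|_1$. A vector supported on $S$ with the signs of $u_S$ can be moved along $-u$ until its signs change, with the same residual and no larger $\ell_1$ norm. No added column prevents this. We therefore assume a robust null space property (see Foucart and Rauhut (2013, Chapter 4)).

(C3) For an integer $q_0\in[2,p]$ and a number $L\ge q_0$,
$$\|u_S\|_1\le Ln^{-1/2}\|\mathbf Xu\|_2+(1-1/L)\|u_{\bar S}\|_1\quad\text{for all }u\in\mathbb R^p\text{ and }|S|\le q_0.$$

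For instance, the restricted eigenvalue condition $\mathrm{RE}(q_0,3)$ of Bickel, Ritov, and Tsybakov (2009), with constant $\phi$, gives (C3) with $L=\max(q_0,\sqrt{q_0}/\phi)$.

**Theorem 4.** *There is an absolute constant $c_0$ with the following property. Assume* (C3)*, let $0<\gamma<1$, put $\ell=L^{c_0}\log(2p/\gamma)$, and suppose $n\ge\ell$. Then there are a standardized matrix $\mathbf W$ with $n$ rows and at most $e^\ell$ columns, and a value of $\lambda/\sigma$, both depending only on $\mathbf X,q_0,L,\gamma$, such that the following hold.*

(a) *With probability at least $1-\gamma$, the Dantzig selector with design $(\mathbf X,\mathbf W)$ has the signs of $(\beta^\tau,0)^\tau$, simultaneously for all $\beta$ with $1\le q\le q_0$ and $\min_{j\in T}|\beta_j|>\sigma\sqrt{\ell/n}$.*

(b) *For each such $\beta$, if $\kappa>1$ for $\mathbf X$, then $\kappa>1$ for $(\mathbf X,\mathbf W)$.*

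By (b), the added columns repair neither the Irrepresentable Conditions nor the noiseless Dantzig selector. They cannot repair the Lasso, since a column that violates its condition is still present. For fixed $L$ and $\gamma$, the theorem needs a sample size of order $\log p$, coefficients of order $\sigma\sqrt{\log p/n}$, and polynomially many added columns. It also allows $q_0$ and $\log p$ to grow as small powers of $n$.

## 3. Examples

We give two examples in which the limits can be computed exactly. In both, $T=\{1,2\}$, the coefficients $\beta_1,\beta_2$ are fixed and positive, groups 1, 2, 3 are singletons, and $p\to\infty$. Both matrices $\Gamma$ are positive definite. So for $p<n$ they can be realized with $\delta_n=0$ and with the smallest eigenvalue of $C$ bounded away from zero.

In both examples $C_{3,T}C_{T,T}^{-1}s\to1.1$. Hence the whole Lasso path contains the true signs with probability at most $1/2$ (Graczyk et al. (2023, Theorem 4.6)).

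**Example 1.** Let groups 4 and 5 each contain about $p/2$ predictors, and let
$$\Gamma=\begin{pmatrix}1&0&0.6&0.7&0\\0&1&0.5&0&0.7\\0.6&0.5&1&0.32&0.32\\0.7&0&0.32&0.84&-0.32\\0&0.7&0.32&-0.32&0.84\end{pmatrix}.$$
Here $w_4=w_5=1-0.4\theta$ and $\theta^*=5/2$. Checking (2.7) gives the following unique minimizers.

| Range of $\theta$ | $E$ | $\mu^\tau$ | $\Gamma_{3,\cdot}\mu$ |
|---|---|---|---|
| $[0,3/4)$ | $\{2,3\}$ | $(0,1/6,5/3,0,0)$ | $7/4$ |
| $(3/4,10/11)$ | $\{3,5\}$ | $(0,0,5/3,0,5/21)$ | $61/35$ |
| $(10/11,5/2)$ | $\{4,5\}$ | $(0,0,0,10/7,10/7)$ | $32/35$ |

At $\theta=3/4$ the minimizers form the segment between the first two vectors. The first row and Lemma A.3 give $\liminf\kappa>1$. So for large $n$, (2.3) fails and the noiseless Dantzig selector misses the true signs at every $\lambda>0$.

In the last row, for $g=4,5$, the left sides of (2.5) and (2.6) are $26/35$ and $34/35$. Theorem 2 therefore gives, for a constant $c$,
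$$P(\hat\beta^D(c\lambda_0)=_s\beta)\to\begin{cases}1,&0.4<c<1.1,\\0,&c<0.4\ \text{ or }\ c>1.1.\end{cases}$$
In particular, the Dantzig selector is strongly sign consistent at $\lambda=\lambda_0$. By Theorems 1 and 2, its error probability lies between two negative powers of $p$.

**Example 2.** Let group 4 contain $p-3$ predictors, and let
$$\Gamma=\begin{pmatrix}1&0&0.6&0.24\\0&1&0.5&0.2\\0.6&0.5&1&-0.3\\0.24&0.2&-0.3&0.91\end{pmatrix}.$$
Now $w_4=1-0.3\theta$ and $\theta^*=10/3$. The unique minimizer is $\mu^1=(0,1/6,5/3,0)^\tau$ for $\theta<2$, and $\mu^2=(0,1/6,0,25/6)^\tau$ for $2<\theta\le\theta^*$. Also $M(2)=[\mu^1,\mu^2]$.

We have $\Gamma_{3,\cdot}\mu^1=1.75$ and $\Gamma_{4,\cdot}\mu^2=3.825$, and the interior points of the segment have three nonzero entries. Theorem 2(b), applied along subsequences, shows that $P(\hat\beta^D(\lambda)=_s\beta)\to0$ for *every* nonrandom sequence $\lambda$.

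However, the segment contains $(0,1/6,25/21,25/21)^\tau$. At this point the left sides of (2.5) are $11/12$ and $319/420$, and those of (2.6) are $11/12$ and $13/15$. By Theorem 3(a), the solution path contains the true signs with probability tending to one. The Dantzig selector is thus weakly, but not strongly, sign consistent.

## 4. Concluding Remarks

For the Lasso, noiseless recovery is necessary for sign consistency. For the Dantzig selector with diverging $p$ it is not. Irrelevant predictors can help, and the true model can lie on the solution path although no prespecified tuning parameter finds it. Gai, Zhu, and Lin (2013) suggested developing an adaptive Dantzig selector for $p>n$ when their conditions fail. Theorem 4 shows that, in principle, adaptation to the response is not needed.

The results have limits. We use Gaussian errors. Theorems 2 and 3 fix $q$ and $K$ and leave boundary cases open. They rest on the convergence of Gaussian maxima, which is slow, so very large $p$ may be needed to see the limits in Section 3. Theorem 4 is an existence result: its exponent $c_0$ is large, and the added columns are highly correlated with each other. We do not know whether a construction of practical size exists.

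## Appendix: Proofs

We use three standard Gaussian facts; see Adler and Taylor (2007, Chapter 2) for the first two.

(G1) If centered Gaussian vectors satisfy $E(N_j-N_k)^2\le E(N'_j-N'_k)^2$ for all $j,k$, then $E\max_jN_j\le E\max_jN_j'$.

(G2) The maximum of finitely many jointly Gaussian standard normal variables differs from its mean by more than $x$ with probability at most $2e^{-x^2/2}$.

(G3) The maximum of $m$ independent standard normal variables has mean $\sqrt{2\log m}+O(1)$.

**Proof of Proposition 1.** For $\mu\in\mathcal A$ and $h\in\mathbb R^q$,
$$\Phi(\mu)-s^\tau h=\sum_j\big\{|\mu_j|-\mu_j(z_j+C_{j,T}h)\big\}.\tag{A.1}$$
Each term is nonnegative if $h\in\mathcal H$. Minimizing $\Phi$ on $\mathcal A$ and maximizing $s^\tau h$ on $\mathcal H$ are dual linear programs. So $\mu\in\mathcal A$ belongs to $M_n(\lambda)$ if and only if (A.1) vanishes for some $h\in\mathcal H$. To a vector $b$ supported on $T$ associate $h=n(\beta_T-b_T)/\lambda$. Then $\mathbf X^\tau(y-\mathbf Xb)=\lambda(z+C_{\cdot,T}h)$, so $b$ is feasible exactly when $h\in\mathcal H$.

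(a) If $b$ solves (2.2), there is a vector $\mu$ with
$$\|C\mu\|_\infty\le1,\qquad\mu^\tau Cb=\|b\|_1,\qquad\mu^\tau\mathbf X^\tau(y-\mathbf Xb)=\lambda\|\mu\|_1$$
(Dicker and Lin (2013, Lemma A1)). If $b=_s\beta$, the first two relations give $\mu\in\mathcal A$, and the third says that (A.1) vanishes.

(b) Choose $h\in\mathcal H$ with $s^\tau h=\Phi(\mu)$. The associated vector is feasible, has the signs of $\beta$, and has $\ell_1$ norm $\|\beta\|_1-\lambda\Phi(\mu)/n$. Every feasible $b$ satisfies
$$\|b\|_1\ge\mu^\tau Cb=\|\beta\|_1+\frac\lambda nz^\tau\mu-\frac1n\mu^\tau\mathbf X^\tau(y-\mathbf Xb)\ge\|\beta\|_1-\frac\lambda n\Phi(\mu).$$
So equality holds for every solution, which forces $b_{\bar T}=0$. The assumed bound on $\mathcal H$ then gives $b=_s\beta$.

(c) Take $z=0$. Under (2.3), put $\mu_E=C_{T,E}^{-1}s$, $\mu_{\bar E}=0$ and $h=C_{E,T}^{-1}\operatorname{sign}(\mu_E)$. Then $h\in\mathcal H$, (A.1) vanishes, and $\|C\mu\|_\infty\le1$. Hence $\kappa=1$. The second claim follows from (a). ∎

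**Proof of Theorem 1.** Put $r=(\kappa-1)/(\kappa+1)$. Suppose first that $r\lambda>\sigma\sqrt{2n\log(4p)}$. A union bound gives $\|z\|_\infty<r$ with probability at least $1/2$. On that event, sign recovery and Proposition 1(a) would give
$$\kappa\le\frac{1+\|z\|_\infty}{1-\|z\|_\infty}<\kappa.$$
So the error probability is at least $1/2$. This implies the claimed bound, since $\omega\le1$.

Otherwise, let $j$ attain $\omega$, and put $u=C_{T,T}^{-1}C_{T,j}$ and $x=X^j-\mathbf X_Tu$. The vector $x$ is orthogonal to $\mathbf X_T$, and $\|x\|_2=\sqrt n\,\omega(1+\|u\|_1)$. If a feasible $b$ is supported on $T$, then
$$|x^\tau\varepsilon|=|x^\tau(y-\mathbf Xb)|\le\lambda(1+\|u\|_1).$$
This fails with probability $P\{|N|>\lambda/(\sigma\sqrt n\,\omega)\}$, which is at least the claimed bound. ∎

For Theorems 2 and 3, write $\zeta=\mathbf X^\tau\varepsilon/\lambda_0$ and
$$\Delta_n=\max_{g,\pm}\Big|\max_{j\in G_g}(\pm\zeta_j)-\rho_g\Big|.$$
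Let $D_n$ be the smallest gap between the two largest values of $\pm\zeta_j$, $j\in G_g$, over the large groups and both signs.

**Lemma A.1.** *For each $\eta>0$ there is a $c>0$ with $P(\Delta_n>\eta)=O(p^{-c})$. Moreover, $P(D_n\le t)=O(t\log p)$ uniformly in $t>0$.*

*Proof.* The variables $N_j=\sqrt{2\log p}\,\zeta_j$ are standard normal. Within a large group, $E(N_j-N_k)^2=2d_g^2+o(1)$ uniformly in $j\ne k$. Applying (G1) in both directions, and then (G3), gives $E\max_{j\in G_g}(\pm\zeta_j)\to\rho_g$. This is trivially true for singletons. The first claim follows from (G2).

For the second we use a familiar integration by parts for Gibbs weights (see Chatterjee (2014)). Within a large group let $\pi_j=e^{N_j/u}/\sum_ke^{N_k/u}$, where $u=t\sqrt{2\log p}$. For large $n$,
$$\sqrt{2\log p}\ge E\sum_j\pi_jN_j=\frac1uE\sum_{j,k}\pi_j\pi_k(1-C_{jk})\ge\frac{d_g^2}{2u}E\big(1-\max_j\pi_j\big).$$
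If the two largest $N_j$ differ by at most $u$, then $1-\max_j\pi_j\ge1/(1+e)$. The claim follows by Markov's inequality, symmetry and a union bound. ∎

By Lemma A.1 and (C2), there are events $\Omega_n$ with $P(\Omega_n)\to1$ on which, uniformly, $\Delta_n\to0$, $D_n>0$ and $\delta_n/D_n\to0$.

For $\mu\in\mathbb R^p$ define $\bar\mu\in\mathbb R^K$ by $\bar\mu_g=\sum_{j\in G_g}\mu_j$. By (C2),
$$|C_{j,\cdot}\mu-\Gamma_{g,\cdot}\bar\mu-d_g^2\mu_j|\le\delta_n\|\mu\|_1\qquad(j\in G_g).\tag{A.2}$$
Let $V(\theta)$ be the value of (2.4). The next lemma is deterministic and applies along any subsequence of $n$.

**Lemma A.2.** *Take error vectors and tuning parameters with $\Delta_n\to0$ and $\theta_n:=\lambda_0/\lambda\to\theta\le\theta^*$.*

(i) *We have $\limsup\inf_{\mathcal A}\Phi\le V(\theta)$. If $\mu=\mu(n)\in\mathcal A$ has bounded $\ell_1$ norm and $\limsup\Phi(\mu)\le V(\theta)$, then every limit point of $\bar\mu$ lies in $M(\theta)$.*

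(ii) *If $\theta<\theta^*$, the sets $M_n(\lambda)$ are nonempty and uniformly bounded in $\ell_1$ norm for large $n$.*

(iii) *Suppose $\theta<\theta^*$ and $\lambda=o(n\min_{j\in T}|\beta_j|)$. If $\mu\in M_n(\lambda)$ and $\bar\mu$ converges to a vector satisfying (2.5) and (2.6), then $\hat\beta^D(\lambda)=_s\beta$ for large $n$.*

*Proof.* Since $z=\theta_n\zeta$, uniformly in $\mu$,
$$\Phi(\mu)\ge\sum_g(w_g-o(1))\|\mu_{G_g}\|_1.\tag{A.3}$$
Take $\mu^*\in M(\theta)$, and place each $\mu_g^*$ on the member of $G_g$ that maximizes $\operatorname{sign}(\mu_g^*)\zeta_j$. By (A.2), a correction of size $o(1)$ supported on $T$ moves this vector into $\mathcal A$. Its value of $\Phi$ tends to $V(\theta)$. This proves the first part of (i). In the second part, a limit point is feasible for (2.4) by (A.2) and optimal by (A.3). Part (ii) follows from (i) and (A.3), because all $w_g$ are then positive.

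In (iii), let $\mu^*\in M(\theta)$ be the limit. By (i) and (A.3),
$$\sum_gw_g\big(\|\mu_{G_g}\|_1-|\bar\mu_g|\big)\to0.$$
Hence, uniformly in $j\in G_g$, $\mu_j$ is within $o(1)$ of the interval with endpoints $0$ and $\mu_g^*$. Now (A.2), (2.5) and (2.6) give $\|C_{\bar T,\cdot}\mu\|_\infty<1$ for large $n$. The constraints indexed by $T$ show that $\mathcal H$ is uniformly bounded. Proposition 1(b) applies. ∎

**Lemma A.3.** *If $\|\Gamma\mu\|_\infty>1$ for every $\mu\in M(0)$, then $\liminf\kappa>1$.*

*Proof.* The proof of Lemma A.2(i) applies with $z=0$ and $\theta=0$. If $\kappa\to1$ along a subsequence, there are $\mu\in\mathcal A$ with $\|C\mu\|_\infty\le1$ and $\limsup\|\mu\|_1\le V(0)$. A limit point $\mu^*$ of $\bar\mu$ lies in $M(0)$. Averaging (A.2) over each group gives $\|\Gamma\mu^*\|_\infty\le1$, a contradiction. ∎

**Lemma A.4.** *Suppose that for infinitely many $n$ there are an outcome in $\Omega_n$ and a $\lambda\ge0$ for which a solution of (2.2) has the signs of $\beta$. Then, along these $n$, $\limsup\lambda_0/\lambda\le\theta^*$. Suppose also that $\theta_n=\lambda_0/\lambda\to\theta$, and take any $\mu\in M_n(\lambda)$ with $\|C\mu\|_\infty\le1$. Then $\|\mu\|_1$ is bounded, and every limit point of $\bar\mu$ satisfies the Weak Adjusted Irrepresentable Conditions at $\theta$.*

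*Proof.* Let $b$ be the solution and $u=n(\beta_T-b_T)/\lambda_0$. Then $\|\zeta+C_{\cdot,T}u\|_\infty\le\lambda/\lambda_0$, and the rows in $T$ give $\|u\|_1=O(1+\lambda/\lambda_0)$. In a group with $\rho_g=1/\theta^*$, subtract the rows with the largest and the smallest $\zeta_j$. This gives
$$2/\theta^*-o(1)-2\delta_n\|u\|_1\le2\lambda/\lambda_0,$$
and the first claim follows.

Choose $h\in\mathcal H$ for which (A.1) vanishes. Then $h$ and $\Phi(\mu)=s^\tau h$ are bounded. Suppose $\theta>0$. If $j,k$ belong to the same large group and $\mu_j>0$, then $z_j+C_{j,T}h=1\ge z_k+C_{k,T}h$. Therefore
$$\theta_n(\zeta_k-\zeta_j)\le2\delta_n\|h\|_1=o(D_n).$$
So for large $n$, $j$ is the unique maximizer of $\zeta$ in its group. Likewise $\mu_j<0$ is possible only at the minimizer. Thus, when $\theta>0$, each group carries at most one positive and one negative entry of $\mu$.

Next we bound $\mu$. By (A.3), the groups with $w_g>0$ carry $\ell_1$ mass at most $O(1)+o(1)\|\mu\|_1$. If $w_g=0$, then $G_g$ is large and $\theta>0$, so $G_g$ carries at most two nonzero entries. Comparing (A.2) at such an entry $j$ and at a zero entry gives $d_g^2|\mu_j|\le2+2\delta_n\|\mu\|_1$. Summing, $\|\mu\|_1\le O(1)+o(1)\|\mu\|_1$, so $\|\mu\|_1$ is bounded.

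By Lemma A.2(i), any limit point of $\bar\mu$ lies in $M(\theta)$. Averaging (A.2) over $G_g$ gives the non-strict form of (2.5). If $\theta>0$, then $\bar\mu_g$ lies between the smallest and the largest entry of $\mu_{G_g}$. Applying (A.2) at these two entries gives the non-strict form of (2.6). ∎

**Proof of Theorem 2.** (a) We claim that for some $\eta>0$ and all large $n$, $\Delta_n\le\eta$ implies sign recovery. Otherwise there is a subsequence of outcomes with $\Delta_n\to0$ at which recovery fails. By Lemma A.2(i) and (ii), along a further subsequence there are $\mu\in M_n(\lambda)$ with $\bar\mu$ converging to a point of $M(\theta)$. This contradicts Lemma A.2(iii). Lemma A.1 now gives the rate.

(b) Fix $n$ and $\lambda>0$. The function
$$\varepsilon\mapsto\sup_{\mu\in\mathcal A}\{\varepsilon^\tau\mathbf X\mu/\lambda-\|\mu\|_1\}$$
is convex, and $\mathbf X\mu/\lambda$ is a subgradient for every $\mu\in M_n(\lambda)$. Outside a Lebesgue null set, a convex function has at most one subgradient. So almost surely $C\mu$ is the same for all $\mu\in M_n(\lambda)$. The linear program has $q$ equality constraints, so $M_n(\lambda)$, if nonempty, contains a basic solution with at most $q$ nonzero entries. Hence, almost surely, the vector in Proposition 1(a) can be chosen with at most $q$ nonzero entries.

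If the probability of recovery does not tend to zero, then for infinitely many $n$ recovery occurs at an outcome in $\Omega_n$ outside the null set. By the first claim of Lemma A.4, $\lambda>0$ for large $n$ and $\theta\le\theta^*$. Apply the rest of that lemma to the vectors just chosen. Their limit points have at most $q$ nonzero entries, which proves (b). ∎

**Proof of Theorem 3.** (a) Let $\mu^\circ$ be the given point. If it is an endpoint, Theorem 2(a) applies. Otherwise choose a linear functional $F$ with $F(\mu^1)<F(\mu^\circ)<F(\mu^2)$. The objective in (2.4) is affine in $\theta$. Hence $M(\theta)=\{\mu^1\}$ on $[\theta_1,\theta_0)$ and $M(\theta)=\{\mu^2\}$ on $(\theta_0,\theta_2]$.

Take any sequence of outcomes with $\Delta_n\to0$, and put
$$\mathcal P_n=\{(\theta,\mu):\theta_1\le\theta\le\theta_2,\ \mu\in M_n(\lambda_0/\theta)\}.$$
This set is closed. By Lemma A.2(ii), applied along subsequences, it is uniformly bounded for large $n$ and projects onto $[\theta_1,\theta_2]$. Its fibres are convex. A compact set that projects onto an interval with connected fibres is connected.

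By Lemma A.2(i), $F(\bar\mu)$ tends to $F(\mu^1)$ on the fibre over $\theta_1$, and to $F(\mu^2)$ on the fibre over $\theta_2$. So for large $n$ there is a point $(\theta_n,\mu)\in\mathcal P_n$ with $F(\bar\mu)=F(\mu^\circ)$. All limit points of these $\bar\mu$ lie in $[\mu^1,\mu^2]$, and therefore $\bar\mu\to\mu^\circ$. Lemma A.2(iii), applied along subsequences on which $\theta_n$ converges, gives recovery at $\lambda=\lambda_0/\theta_n$ for large $n$. As in the proof of Theorem 2(a), the probability of recovery tends to one.

(b) If the probability does not tend to zero, recovery occurs at an outcome in $\Omega_n$ for infinitely many $n$. Proposition 1(a) and Lemma A.4, along a subsequence on which $\lambda_0/\lambda$ converges, contradict the hypothesis. ∎

**Proof of Theorem 4.** Condition (C3) persists when $L$ is increased. Replacing $L\ge2$ by a fixed power of itself, we may assume that $L$ exceeds any required absolute constant. All constants in $O(\cdot)$ below are absolute, and errors in $\mathbb R^n$ are measured in Euclidean norm. Put $U=\mathbf X/\sqrt n$. Write $x_j$ for a column of the design, original or added, divided by $\sqrt n$.

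*Step 1: consequences of* (C3). Let $t\in\{-1,0,1\}^p$ have support $S$ of size $|t|\le q_0$. The right side of (C3) dominates $t^\tau u$. It is also the support function of the compact convex set
$$\{U^\tau v+r:\ \|v\|_2\le L,\ r_S=0,\ \|r\|_\infty\le1-1/L\}.$$
So $t$ belongs to this set. Hence there is a vector $v_t$, which we may take in the column space of $U$, such that for the original columns
$$\|v_t\|_2\le L,\qquad x_j^\tau v_t=t_j\ \ (j\in S),\qquad|x_j^\tau v_t|\le1-1/L\ \ (j\notin S).\tag{A.4}$$
For $u$ supported on $S$, (C3) gives $\|u\|_1^2\le L^2u^\tau Cu$. Using Hölder's inequality, and separately taking $u=e_j\pm e_{j'}$, we obtain
$$\|u\|_1\le L^2\|C_{S,S}u_S\|_\infty,\qquad|C_{jj'}|\le1-2L^{-2}\quad(j\ne j').\tag{A.5}$$

*Step 2: the added columns.* Set
$$a=L^{-4},\qquad\delta=L^{-24},\qquad m=\big\lceil(2p/\gamma)^{L^{60}}\big\rceil,\qquad\lambda=\frac{a\sigma\sqrt{2n\log m}}{1-a}.$$
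For $1\le|t|\le q_0$ put $c_t=1+a(|t|-1)\le1+L^{-3}$. Let $\mathcal S$ contain one vector from each pair $\pm t$ with $2\le|t|\le q_0$. Note that $2|\mathcal S|+p+1\le(2p)^{2L}$.

For $t\in\mathcal S$, choose two indices $j\ne j'$ in its support and define
$$k_t=t_je_j-t_{j'}e_{j'},\qquad r_t=Uk_t-\frac{t^\tau Ck_t}{|t|}v_t,\qquad\psi_{t,\pm}=\frac{v_t\pm L^{-6}r_t}{c_t}.$$
Since $v_t^\tau Uk_t=t^\tau k_t=0$, (A.4) and (A.5) give
$$r_t^\tau Ut=0,\qquad r_t^\tau Uk_t=\|Uk_t\|_2^2\ge4L^{-2},\qquad\|r_t\|_2\le3L.\tag{A.6}$$
Also $\|\psi_{t,\pm}\|_2\le2L$ and $\|U^\tau\psi_{t,\pm}\|_\infty\le2$.

Choose centered unit vectors $f,\xi_1,\dots,\xi_m$ whose inner products with each other, with the original $x_j$, and with all $\psi_{t,\pm}$ are at most $\delta$ in absolute value. These exist if $n\ge L^{51}\log m$. Indeed, for independent uniform centered unit vectors, each of the at most $4m^2$ requirements fails with probability at most $2\exp\{-(n-1)\delta^2/(8L^2)\}$.

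The columns of $\mathbf W/\sqrt n$ are indexed by $t\in\mathcal S$, a sign $\pm$, and $i\le m$. They are
$$x_{(t,\pm,i)}=a\psi_{t,\pm}+a\xi_i\pm b_{(t,\pm,i)}f,$$
where $b_{(t,\pm,i)}=1+O(L^{-6})$ is the positive number that makes the norm one. From now on $C$, $\mathcal A$, $\mathcal H$ and $\Phi$ refer to the enlarged design.

The inner product of an added column with an original one is at most $2a+O(\delta)<L^{-2}$ in absolute value. This proves (b). Indeed, for $z=0$, (A.5) gives $\|h\|_1\le L^2$ on $\mathcal H$, so no added constraint is active. By (A.1), every minimizer of $\|\mu\|_1$ on $\mathcal A$ vanishes on the added columns. Thus $\kappa=1$ for $(\mathbf X,\mathbf W)$ implies $\kappa=1$ for $\mathbf X$.

*Step 3: the noise.* Put $\tilde\varepsilon=\sqrt n\,\varepsilon/\lambda$, so that $z_j=x_j^\tau\tilde\varepsilon$. If $x$ is an original column, $f$, or some $\psi_{t,\pm}$, then
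$$P(|x^\tau\tilde\varepsilon|>\delta)\le2\exp\{-\log m/(4L^{58})\}\le2(2p/\gamma)^{-L^2/4}.$$
By (G1) and (G3), $E\max_i(\pm\xi_i^\tau\varepsilon/\sigma)=(1+O(\delta))\sqrt{2\log m}$. Apply (G2) with deviation $\delta\sqrt{2\log m}$, and take a union bound. With probability at least $1-\gamma$,
$$|x^\tau\tilde\varepsilon|\le\delta\ \text{ for all such }x,\qquad\max_i(\pm a\xi_i^\tau\tilde\varepsilon)=1-a+O(\delta).\tag{A.7}$$
This event does not depend on $\beta$. The rest of the argument is deterministic on it.

*Step 4: location of the minimizers.* Fix $\beta$, and extend $s$ by zeros to a vector of length $p$. As (A.7) is symmetric in $\varepsilon$, we may assume that $s\in\mathcal S$ if $q\ge2$, and that the nonzero entry of $s$ is $1$ if $q=1$. Put $h^\circ=c_ss/q$.

Let $\mu\in\mathcal A$. To each $j$ with $\mu_j\ne0$ assign a weight $\nu_j$ and a vector $\tilde x_j$:

- for an original column, $\nu_j=|\mu_j|$ and $\tilde x_j=\operatorname{sign}(\mu_j)x_j$;
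- for $j=(t,\pm,i)$, $\nu_j=a|\mu_j|$ and $\tilde x_j=\operatorname{sign}(\mu_j)\psi_{t,\pm}$.

Call $j$ *good* if $\mu_j>0$ and either $q=1$ and $j\in T$, or $q\ge2$ and $j$ has the form $(s,\pm,i)$. Let $A$ be the total weight of the good indices and $B$ that of the others. We claim that
$$\tilde x_j^\tau Uh^\circ=1\ \text{ for good }j,\qquad\tilde x_j^\tau Uh^\circ\le1-a/4\ \text{ otherwise}.\tag{A.8}$$
The equality follows from (A.4) and (A.6), and the same columns with $\mu_j<0$ give the value $-1$. For any other original column, (A.5) gives $|x_j^\tau Uh^\circ|\le c_s(1-L^{-2})\le1-a/2$.

Now let $t\in\mathcal S$ and $t\ne s$. If $t$ or $-t$ agrees with $s$ on $T$, then $|t|>q$ and
$$|v_t^\tau Uh^\circ|/c_t=c_s/c_t\le1-a/2.$$
Otherwise (A.4) gives $|v_t^\tau Uh^\circ|\le c_s\{1-1/(Lq)\}\le1-a/2$. The term involving $r_t$ adds at most $6L^{-5}\le a/4$. This proves (A.8).

Take $h=h^\circ_T$ in (A.1). By (A.7), the $j$th term is at least $\nu_j\{1-\tilde x_j^\tau Uh^\circ-O(\delta/a)\}$. Therefore
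$$\Phi(\mu)-c_s\ge aB/8-O(L^{-20})A.\tag{A.9}$$
The constraint $\mu\in\mathcal A$ reads
$$\sum_j\nu_j\{x_l^\tau\tilde x_j+O(L^{-20})\}=s_l\qquad(l\in T).\tag{A.10}$$
Multiplying by $h_l^\circ$ and summing over $l$ gives $A=c_s+O(B+L^{-20})$. Hence $\Phi(\mu)-c_s\ge aB/16-O(L^{-20})$. In particular the linear program is bounded below, so $M_n(\lambda)$ is nonempty.

Next we show that $\min_{\mathcal A}\Phi\le c_s+O(L^{-18})$. If $q=1$, take $\mu=s$. If $q\ge2$, let $i$ maximize $\xi_i^\tau\tilde\varepsilon$, and put $\mu_j=c_s/(2a)$ at the two indices $(s,\pm,i)$. Their terms in (A.1) are $O(L^{-20})$ by (A.7), and each equation in (A.10) holds up to $O(L^{-20})$. By (A.5), a correction on $T$ of $\ell_1$ norm $O(L^{-18})$ moves this vector into $\mathcal A$, and it adds $O(L^{-18})$ to (A.1).

It follows that every $\mu\in M_n(\lambda)$ has
$$B=O(L^{-14}),\qquad A=c_s+O(L^{-14}).\tag{A.11}$$

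*Step 5: verification of Proposition 1(b).* Take $\mu\in M_n(\lambda)$ and put $v=\sum_j\mu_jx_j$, so that $C_{j,\cdot}\mu=x_j^\tau v$. The indices that are not good contribute a vector of norm at most $B/a=O(L^{-10})$.

If $q=1$, then $v=Us+O(L^{-10})$. By (A.5) and Step 2, $|x_j^\tau v|<1$ for all $j\notin T$.

If $q\ge2$, write $A=A_++A_-$ according to the sign in $(s,\pm,i)$. Multiply (A.10) by the entries of $k_s$ and sum. By (A.6) and (A.11),
$$L^{-6}c_s^{-1}\|Uk_s\|_2^2\,(A_+-A_-)=O(L^{-14}),$$
so $A_+-A_-=O(L^{-6})$. The components along $f$ therefore nearly cancel, and
$$v=v_s+\xi+\varphi f+O(L^{-10}),\qquad\varphi=\frac{A_+-A_-+O(L^{-6})}{a}=O(L^{-2}).$$
Here $\xi$ is a nonnegative combination of the $\xi_i$ with total weight $A\le2$.

For an original $j\notin T$, (A.4) gives $|x_j^\tau v|\le1-1/L+O(L^{-10})<1$. An added column equals $\pm f+O(L^{-3})$. Also $\|v\|_2=O(L)$, and $f^\tau v=O(L^{-2})$ because $v_s=c_s(\psi_{s,+}+\psi_{s,-})/2$. So $|x_j^\tau v|=O(L^{-2})<1$ for added columns as well.

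Finally, (A.5) and (A.7) give $\|h\|_1\le2L^2$ on $\mathcal H$, so $\lambda\|h\|_\infty/n\le\sigma\sqrt{\log m/n}$. Proposition 1(b) gives sign recovery when $\min_{j\in T}|\beta_j|$ exceeds this bound. The matrix $\mathbf W$ has at most $m^2$ columns. All requirements are thus met with $\ell=L^{112}\log(2p/\gamma)$ for the enlarged value of $L$. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry.* Springer.

Asif, M. S. and Romberg, J. (2010). On the Lasso and Dantzig selector equivalence. *44th Annual Conference on Information Sciences and Systems*, 1-6.

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* **37**, 1705-1732.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *Ann. Statist.* **35**, 2313-2351.

Chatterjee, S. (2014). *Superconcentration and Related Topics.* Springer.

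Degraux, K., Peyré, G., Fadili, J. M. and Jacques, L. (2016). Sparse support recovery with non-smooth loss functions. *Advances in Neural Information Processing Systems* **29**. arXiv:1611.01030.

Dicker, L. and Lin, X. (2013). Parallelism, uniqueness, and large-sample asymptotics for the Dantzig selector. *Canad. J. Statist.* **41**, 23-35. arXiv:1203.4576.

Foucart, S. and Rauhut, H. (2013). *A Mathematical Introduction to Compressive Sensing.* Birkhäuser.

Gai, Y., Zhu, L. and Lin, L. (2013). Model selection consistency of Dantzig selector. *Statist. Sinica* **23**, 615-634.

Graczyk, P., Schneider, U., Skalski, T. and Tardivel, P. (2023). A unified framework for pattern recovery in penalized and thresholded estimation and its geometry. arXiv:2307.10158.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Statist.* **9**, 1150-1172.

Lounici, K. (2008). Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electron. J. Statist.* **2**, 90-102.

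Meinshausen, N., Rocha, G. and Yu, B. (2007). Discussion: A tale of three cousins: Lasso, L2Boosting and Dantzig. *Ann. Statist.* **35**, 2373-2384.

Nouraie, M., Zhu, H. and Muller, S. (2026). 2D stability selection: design jittering to exclude correlated irrelevant variables. arXiv:2605.02205.

Tardivel, P. J. C. and Bogdan, M. (2022). On the sign recovery by LASSO, thresholded LASSO and thresholded basis pursuit denoising. *Scand. J. Statist.* **49**, 1636-1668.

Tibshirani, R. (1996). Regression shrinkage and selection via the Lasso. *J. Roy. Statist. Soc. Ser. B* **58**, 267-288.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Machine Learning Research* **7**, 2541-2563.

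Zou, H. (2006). The adaptive Lasso and its oracle properties. *J. Amer. Statist. Assoc.* **101**, 1418-1429.
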